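# The Wishart Step Size: An Exact Margin of Error for Negative Broyden Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Vander Wiel pair a negative Broyden update with a trial step derived from a Wishart model. Their step minimizes, along the search direction, the quadratic model with Broyden parameter $\mu=1$ (BFGS). This paper determines how far $\mu$ can be moved. Consider uniformly convex functions with locally Lipschitz Hessian, and strong Wolfe constants $0<c_1<c_2\le1-2c_1$. A value of $\mu$ gives R-superlinear convergence from every start, for every sequence of negative updates safeguarded against singularity, if and only if
$$\frac{c_2}{1+c_2}\le\mu\le2 .$$
Outside this interval, explicit runs on a quadratic in two variables accept every trial step and converge only linearly. Inside it, the update parameters need no lower bound beyond the safeguard. If they are bounded below, convergence is Q-superlinear, and an example shows that this extra hypothesis cannot be dropped.

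**Key Words:** counterexample, negative Broyden family, step size, superlinear convergence, Wishart model.

## 1 Introduction

Liu and Vander Wiel (2004) ask which negative Broyden parameter to use and how to scale the resulting steps. Their Statistical Quasi-Newton (SQN) method answers the second question with a Wishart estimate of the curvature along the search direction. Their experiments show that this estimate matters more as the parameter becomes more negative, but they give no convergence theory.

This leaves open whether the estimate could be replaced by a bolder or a more cautious one, and how negative an update it can support. We find the exact limits on the estimate within its natural one-parameter family. Inside those limits it supports every safeguarded negative update.

### 1.1 A two-parameter algorithm

Let $f:\mathbb R^n\to\mathbb R$ be uniformly convex, with gradient $g$, locally Lipschitz Hessian $G$ and minimizer $x_*$. Write $\delta_k=x_{k+1}-x_k$, $\gamma_k=g_{k+1}-g_k$ and $e_k=|x_k-x_*|$. Primes denote transposes. In the parameterization of Liu and Vander Wiel, the Broyden family is
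$$B_{k+1}(\lambda)=B_k-\frac{B_k\delta_k\delta_k'B_k}{\delta_k'B_k\delta_k}+\frac{\gamma_k\gamma_k'}{\delta_k'\gamma_k}+(\lambda-1)(\delta_k'\gamma_k)\,\omega_k\omega_k',\qquad 
\omega_k=\frac{\gamma_k}{\delta_k'\gamma_k}-\frac{B_k\delta_k}{\delta_k'B_k\delta_k}.$$
BFGS is $\lambda=1$, and the negative updates are those with $\lambda<1$. The strong Wolfe conditions are
$$f(x_{k+1})\le f(x_k)+c_1g_k'\delta_k,\qquad |g_{k+1}'\delta_k|\le c_2|g_k'\delta_k|. \tag{1}$$
We assume throughout that $0<c_1<c_2\le1-2c_1$. The customary values $10^{-4}$ and $0.9$ qualify.

**Algorithm.** Choose $x_0$ and $B_0>0$, set $\hat s_0=1$, and repeat two steps.

**M-Step.** Search along $d_k=-B_k^{-1}g_k$. Take the trial step size $\hat s_k$ if it satisfies (1). Otherwise take any positive step size satisfying (1).

**E-Step.** Choose $\lambda_k$ and $\mu_k$, and set
$$B_{k+1}=B_{k+1}(\lambda_k),\qquad \hat s_{k+1}=\frac{-g_{k+1}'d_{k+1}}{d_{k+1}'B_{k+1}(\mu_k)\,d_{k+1}}. \tag{2}$$
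If the denominator is not positive, the next trial step counts as rejected.

The choice $\mu_k=\lambda_k$ gives unit trial steps. The choice $\mu_k=1$ gives the Wishart step, which is equation (31) of Liu and Vander Wiel. Define
$$r_k=\frac{\gamma_k'B_k^{-1}\gamma_k}{\delta_k'\gamma_k}-\frac{\delta_k'\gamma_k}{\delta_k'B_k\delta_k}\ge0,\qquad \tau_k=1-\lambda_k,\qquad \rho_k=1-\tau_kr_k .$$
Then $B_{k+1}>0$ exactly when $\rho_k>0$. Call a run *safeguarded* if, for some $\epsilon>0$,
$$\lambda_k\le1\quad\text{and}\quad\rho_k\ge\epsilon\qquad\text{for all }k. \tag{3}$$
Runs that reach $x_*$ in finitely many steps need no analysis and are excluded below.

### 1.2 Preview of the results

**Theorem 1 (Limits on the Step Size).** *Let $f(x)=|x|^2/2$ on $\mathbb R^2$, and let the constants $\lambda,\mu$ satisfy one of the following:*

*(a) $\lambda\le1-1/c_2$ and $\mu<1/(2-\lambda)$;*

*(b) $\lambda\le1-1/c_2$, $\mu>2$ and $1-\lambda>(\mu-1)/(\mu-2)$;*

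*(c) $\lambda\ge1+1/c_2$, $\lambda>(5+\sqrt5)/2$ and $\mu=1$.*

*Then there are $x_0\ne0$ and $B_0>0$ for which the algorithm with $\lambda_k=\lambda$ and $\mu_k=\mu$ accepts every trial step, has constant $\rho_k>0$, and satisfies $e_{k+1}=Re_k$ with a constant $R\in(|1-\lambda|^{-1},1)$.*

Taking $\lambda=1-1/c_2$ in (a), and $\lambda$ sufficiently negative in (b), rules out every $\mu$ outside
$$\mathcal M=\Big[\frac{c_2}{1+c_2},\,2\Big].$$
All the remaining values work.

**Theorem 2 (All Safeguarded Updates).** *Every safeguarded run with $\mu_k\in\mathcal M$ for all $k$ satisfies $e_k^{1/k}\to0$.*

**Theorem 3 (Bounded Parameters).** *If, in addition, $\inf_k\lambda_k>-\infty$, then all but finitely many trial steps are accepted and $\sum_k(e_{k+1}/e_k)^2<\infty$.*

For $c_2=0.9$ the interval is $[9/19,\,2]$. The values that work for all admissible Wolfe constants form $[1/2,\,2]$. Thus the Wishart value $\mu=1$ can be changed by a factor of two in either direction, and by no more.

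Section 2 reviews earlier work, and Section 3 describes a single step. Section 4 constructs the examples. Section 5 proves Theorems 2 and 3, and Section 6 discusses what remains open. Propositions are proved in the Appendix.

## 2 Earlier Work on Negative Parameters

With exact line searches, the Broyden updates produce the same iterates (Dixon, 1972), so their differences depend on how inexact steps are chosen. Powell (1976) proved global and superlinear convergence of BFGS with Wolfe steps on uniformly convex functions. Byrd, Nocedal and Yuan (1987) extended this to the convex class other than DFP. More recent results, such as the explicit rates of Rodomanov and Nesterov (2021) and the DFP counterexample of Liu, Wang, Wen, Yuan and Zhang (2026), also concern the convex class.

Two papers are closest to this one. Zhang and Tewarson (1988) proved global, linear convergence for the class (3). Byrd, Liu and Nocedal (1992) showed that negative parameters must be severely restricted to guarantee Q-superlinear convergence with unit steps, and they gave sufficient conditions. A typical condition from that line of analysis is $\prod_k\rho_k>0$.

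Theorem 2 obtains a superlinear rate for the whole class of Zhang and Tewarson by changing only the trial step. It allows $\rho_k=\epsilon$ at every iteration. Theorem 3 covers the rule $\lambda_k=\max\{\lambda_{\rm NOM},\,1-(1-\epsilon)/r_k\}$ tested by Liu and Vander Wiel, for every $\lambda_{\rm NOM}\le1$.

Several tools are borrowed. The trace and determinant argument in Appendix A comes from the papers above, and the control of large eigenvalues goes back to Fletcher (1970). Self-similar orbits are a familiar source of counterexamples (Dai, 2002). Section 5 uses the idea of LaSalle's (1960) invariance principle, with starting times selected in the manner of Pliss (1972).

## 3 The Geometry of a Step

### 3.1 Secant coordinates

Let $A_k=\int_0^1G(x_k+t\delta_k)\,dt$. At iteration $k$, use the coordinates $A_k^{1/2}x$, in which $\gamma_k=\delta_k$. The algorithm is invariant under linear changes of variables. From now on $B_k$ denotes the matrix in these coordinates, and $H_k=B_k^{-1}$. We often drop $k$. A superscript $+$ marks an updated quantity expressed in the *same* coordinates.

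Define
$$u=\delta/|\delta|,\qquad P=I-uu',\qquad \beta=u'Bu,\qquad Bu=\beta(u+w),\qquad q=-\frac{\delta'g^+}{\delta'g}.$$
Then $w\perp u$ and $|q|\le c_2$. Up to a common positive factor, $g=-(u+w)$ and $g^+=qu-w$. So $w$ measures the error in the direction, $q$ measures the error in the step length, and the gradient contracts by
$$R=\Big(\frac{q^2+|w|^2}{1+|w|^2}\Big)^{1/2}. \tag{4}$$

The BFGS matrix $\bar B$ and the actual update are
$$\bar B=B-\beta(u+w)(u+w)'+uu',\qquad B^+=\bar B-\tau ww'. \tag{5}$$
Both fix $u$. Put $\eta=\bar B^{-1}w$, so that $\eta\perp u$. Direct multiplication and the usual determinant formulas give
$$r=w'\eta,\quad Hu=(r+\beta^{-1})u-\eta,\quad B^+\eta=\rho w,\quad \det\bar B=\frac{\det B}{\beta},\quad \det B^+=\rho\det\bar B. \tag{6}$$
The next unit search direction is therefore
$$u^+=(\eta-\rho qu)/\sqrt\Delta,\qquad \Delta=\rho^2q^2+|\eta|^2. \tag{7}$$
Let $\beta^+$ and $b$ be the curvatures along $u^+$ of the updates with parameters $\lambda$ and $\mu$. Then
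$$\beta^+=\frac{\rho(\rho q^2+r)}\Delta,\qquad b=\beta^++\frac{(\mu-\lambda)r^2}\Delta=1-\frac{|\eta|^2-r+(1-\mu)r^2}{\Delta}. \tag{8}$$
Finally, $ww'\le r\bar B$ and $uu'+PBP-\bar B=\beta ww'$. Hence (3) implies
$$\epsilon\bar B\le B^+\le\bar B\le uu'+PBP. \tag{9}$$

When $f=|x|^2/2$, a step changes $f$ by $(1-q)g'\delta/2$, so (1) is equivalent to $|q|\le c_2$. If $b>0$, the next trial step has length error $1/b-1$.

### 3.2 From one step to the next

For symmetric $M$, let $[M]_+$ be its positive part and $|M|$ its matrix absolute value. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on the run but not on $k$.

**Proposition 1 (Basic Estimates).** *For each safeguarded run there is $\nu\in(0,1)$ such that the following hold.*

*(i) $B_{k+1}=T_k'B_k^+T_k$ and $u_{k+1}=T_k^{-1}u_k^+/|T_k^{-1}u_k^+|$, where $T_k=I+O(\nu^k)$. Also, $e_k/(R_0\cdots R_{k-1})$ stays between positive constants.*

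*(ii) The $B_k$ are bounded. The sequences $\pi_k=u_k'[B_k-I]_+u_k$ and $\bar\pi_k=(u_k^+)'[\bar B_k-I]_+u_k^+$ are summable.*

*(iii) $|q_{k+1}|\,b_k\le|1-b_k|+O(\nu^k)$. If $b_k\to1$, trial steps are eventually accepted.*

*(iv) If $\inf\lambda_k>-\infty$, the $H_k$ are bounded.*

The proof is in Appendix A.

## 4 Limits on the Step Size

### 4.1 Self-similar orbits

**Proof of Theorem 1.** In two variables, $\bar B$ has eigenvalue $1$ along $u$ and a second eigenvalue $S=\det\bar B$. We seek a run on which $S$, $W=|w|^2$ and $q$ are constant. With $\tau=1-\lambda$ and $y>0$ still to be chosen, set
$$q=\pm\frac1\tau,\qquad S=\frac{\tau+y}{\tau+1+y},\qquad W=\frac{y}{\tau(\tau+1+y)}.$$
Both $S$ and $W$ are positive if $\tau>0$ or $\tau+1+y<0$. In all three cases $|q|\le c_2$.

Suppose a step has these values. From $r=W/S$, $|\eta|^2=r/S$ and (8),
$$\rho=\frac\tau{\tau+y}>0,\qquad r=\frac{\rho y}{\tau^2},\qquad \Delta=\frac{\rho(1+y)}{\tau^2},\qquad \beta^+=\rho .$$
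By (6), the next value of $S$ is $\rho S/\beta^+=S$.

The next value of $|w|$ is the tangent of the angle between $g^+$ and $H^+g^+$. The eigenvalues of $H^+$ are $1$ and $h=1/(\rho S)=(\tau+1+y)/\tau$, so this tangent is
$$\frac{|q|\,|w|\,|h-1|}{q^2+hW}=|w| .$$

It remains to make the trial step reproduce $q$. By (8), this requires
$$\frac{\tau}{\tau+y}\Big[1+\frac{(\mu-1+\tau)y^2}{\tau^2(1+y)}\Big]=\frac1{1+q}.$$
For $q=1/\tau$ and $q=-1/\tau$ respectively, the equation reduces to
$$\frac1{y^2}=\frac{1-\mu(1+\tau)}{\tau^2}\qquad\text{and}\qquad\Big(1+\frac1y\Big)^2=\frac{(\tau-1)(\tau-1+\mu)}{\tau^2}. \tag{10}$$
In case (a) the first equation has a positive solution. In case (b) the right side of the second exceeds $1$, so it has a positive solution. In case (c) the first gives $y=\sqrt{\lambda-1}$. Then $\tau+1+y=1+y-y^2$, which is negative because $\lambda>(5+\sqrt5)/2$.

To start the orbit, take
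$$x_0=-(1,\sqrt W)',\qquad B_0=\frac{x_0x_0'}{1+q}+\operatorname{diag}(0,S).$$
The unit step is $\delta_0=(1+q,0)'$, and it has the required $S$, $W$ and $q$. Equation (4) gives $|q|<R<1$. $\square$

For example, let $\lambda=-1$ and $c_2\ge1/2$. Both $\mu=0$ and $\mu=8$ give $y=2$, $S=4/5$, $W=1/5$ and $R^2=3/8$. Every step is 50% too long in the first case and 50% too short in the second. Unit trial steps fall under case (a), with $y=1$.

### 4.2 Unbounded parameters

The R-superlinear rate in Theorem 2 cannot be improved to a Q-superlinear one, even for the Wishart step.

**Proposition 2 (No Q-Superlinear Rate in General).** *For $f=|x|^2/2$ on $\mathbb R^2$, there is a safeguarded run with $\mu_k=1$ and $\rho_k\in\{1/2,1\}$ for which $e_{k+1}/e_k$ does not tend to zero.*

The proof is in Appendix C.

## 5 Superlinear Convergence

In this section $\mu_k\in\mathcal M$. We show that a slowly convergent run would have a limit that is a run on a quadratic. Two monotone quantities then rule out that limit.

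### 5.1 Two monotone quantities

A *model run* is an infinite sequence of quasi-Newton steps and updates for $|x|^2/2$, in any finite dimension, that satisfies (3) and
$$0<B_0\le I,\qquad w_k\ne0,\qquad |q_k|\le c_2,\qquad |q_{k+1}|\,b_k\le|1-b_k|. \tag{11}$$
By (9), $B_k\le I$ and $\bar B_k\le I$ for all $k$. The estimates of Proposition 1 hold for model runs, with $T_k=I$ and no error terms. Define
$$a=\frac r{|w|^2}-1\ge0,\qquad j=a+r>0,\qquad Z=(1+a)\det\bar B,\qquad J=\frac{|q|\,j}{|w|}.$$

**Proposition 3 (Monotone Quantities).** *On a model run:*

*(i) $Z_k\le Z_{k+1}\le1$;*

*(ii) if $Z_{k+1}=Z_k$, then $J_{k+1}<J_k$;*

*(iii) if $\inf\lambda_k>-\infty$, then $\liminf j_k=0$.*

The proof is in Appendix B. Part (i) does not use the step rule. Part (ii) is where the two endpoints of $\mathcal M$ arise.

### 5.2 Arbitrary safeguarded parameters

Put $\xi_k=-\log(R_k\beta_k)$. Call a run *slow* if $\liminf_k k^{-1}\sum_{i<k}\xi_i<\infty$.

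**Proposition 4 (Limit Runs).** *Given a slow safeguarded run or a slow model run, there are indices $k_N\to\infty$ and a slow model run with the following property. For each $i\ge0$, the values of $(\beta,|w|,r,\rho,q)$ at step $k_N+i$ of the given run converge to their values at step $i$ of the model run.*

The proof is in Appendix D. It requires no bound on $H_k$ or $\lambda_k$.

**Proof of Theorem 2.** Since $\det B_k$ is bounded, (6) and Proposition 1(i) give $\prod_{i<k}\beta_i\ge\epsilon^k/C$. Hence
$$\sum_{i<k}\xi_i\le-\log e_k+k\log(1/\epsilon)+C.$$
So if $e_k^{1/k}$ does not tend to zero, the run is slow. Apply Proposition 4 three times in succession. Note that $Z_{k+1}/Z_k$ and $J_k$ are continuous functions of the listed scalars at steps $k$ and $k+1$.

The first application produces a slow model run. By Proposition 3(i), $Z_{k+1}/Z_k\to1$ along it.

The second therefore produces a slow model run with constant $Z$. By Proposition 3(ii), $J_k$ decreases along it, and so converges.

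The third produces a model run on which both $Z$ and $J$ are constant. This contradicts Proposition 3(ii). $\square$

### 5.3 Parameters bounded below

For Theorem 3 we must also exclude rare poor steps. Define
$$D_k=-\log\det\bar B_k,\qquad p=(u^+)'|I-\bar B|u^+,\qquad v=(w'u^+)^2,\qquad \ell=\rho\tau rq^2/\Delta .$$
By Proposition 1 and (9), $D_k$ is bounded.

**Proposition 5 (Determinant Balance).** *Under the hypotheses of Theorem 3, there are $C_0>0$ and a summable sequence $\sigma_k\ge0$ such that*
$$D_{k+1}\le D_k+\ell_k-p_k+\sigma_k, \tag{12}$$
$$v_k^2+q_{k+1}^2+\ell_{k+1}\le C_0p_k^2+\sigma_k. \tag{13}$$
*Moreover, fix $\theta>0$. For every sufficiently large $k$ with $\ell_k>\theta$, there is $m\ge1$ with*
$$D_{k+m}\le D_k+\theta\quad\text{and}\quad\ell_{k+m}\le\theta. \tag{14}$$

The proof is in Appendix E.

**Proof of Theorem 3.** Take $\theta=1/(32C_0)$, and call $k$ *critical* if $\ell_k>\theta$. By (13), every large critical $k$ has $p_{k-1}\ge4\theta$. Every noncritical $k\ge1$ has
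$$\ell_k\le\min\{\theta,C_0p_{k-1}^2\}+\sigma_{k-1}\le\tfrac12p_{k-1}+\sigma_{k-1}. \tag{15}$$

Suppose infinitely many indices are critical. Let $k$ be a large one, take $m$ from (14), and let $k^*$ be the first critical index after $k+m$. Summing (12) from $k+m$ to $k^*-1$ and using (14) and (15) gives
$$D_{k^*}\le D_k+2\theta-p_{k^*-1}+2\sum_{i\ge k}\sigma_i\le D_k-\theta .$$
Repeating this contradicts the boundedness of $D_k$.

So (15) holds for all large $k$, and (12) gives $\sum p_k<\infty$. By (13), $\sum q_k^2<\infty$ and $v_k\to0$. Next,
$$\beta_{k+1}|w_{k+1}|\le|(B_k^+-I)u_k^+|+O(\nu^k)\le C\sqrt{p_k}+\tau_k\sqrt{v_k}\,|w_k|+O(\nu^k).$$
Since $\beta_k$ is bounded away from zero, eventually $|w_{k+1}|^2\le\frac12|w_k|^2+Cp_k+O(\nu^k)$. Thus $\sum|w_k|^2<\infty$. Equation (4) and Proposition 1(i) now give $\sum(e_{k+1}/e_k)^2<\infty$.

Finally, $|1-b_k|\le p_k+v_k\to0$, so trial steps are eventually accepted. $\square$

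## 6 Discussion

The results give a precise form to Liu and Vander Wiel's observation that negative updates need corrected steps. Fix $\lambda_{\rm NOM}\le1-1/c_2$ and $\epsilon\le1/2$. With unit trial steps their update can converge only linearly. With the Wishart step it converges Q-superlinearly from every start. Their experiments also suggested that Wishart steps become too short for inflated updates. Theorem 1(c) exhibits this exactly: every step falls short by the fraction $1/(\lambda-1)$.

Several questions remain. The interval $\mathcal M$ is exact for the class of all safeguarded runs, and a single pair $(\lambda_{\rm NOM},\epsilon)$ may allow a larger one. The examples are individual orbits, and nothing is claimed about nearby starting data. The constants in the convergence proofs are not explicit. The behavior of the Wishart step for $1<\lambda\le(5+\sqrt5)/2$ is not settled here.

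## Appendix: Proofs of the Propositions

### A. Proof of Proposition 1

We first recall the proof of linear convergence, using the original coordinates in this paragraph only. Let $m_k=\delta_k'B_k\delta_k/|\delta_k|^2$, and let $\alpha_k$ be the angle between $\delta_k$ and $-g_k$. The iterates stay in a compact level set, so (3) gives
$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-\frac{m_k}{\cos^2\alpha_k}+C,\qquad \det B_{k+1}\ge\frac{\det B_k}{Cm_k}.$$
Hence $\operatorname{tr}B_k+\sum_{i<k}m_i/\cos^2\alpha_i\le Ck$ and $\prod_{i<k}m_i\ge C^{-k}$. Two uses of the arithmetic–geometric mean inequality give $\sum_{i<k}\cos^2\alpha_i\ge k/C$. By (1) and uniform convexity, step $i$ multiplies $f-f(x_*)$ by at most $1-\cos^2\alpha_i/C$. Therefore $e_k=O(\nu^k)$ for some $\nu<1$.

(i) We have $A_k=G(x_*)+O(\nu^k)$. Take $T_k=A_k^{1/2}A_{k+1}^{-1/2}$. The last assertion follows from (4), because the products of the norms $\|T_k^{\pm1}\|$ converge.

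(ii) By (9), $\|B_{k+1}\|\le(1+O(\nu^k))\max\{1,\|B_k\|\}$, so the $B_k$ are bounded. Also, (9) and (i) give
$$B_k^+-I\le P_k[B_k-I]_+P_k,\qquad \bar B_{k+1}-I\le P_k^+[\bar B_k-I]_+P_k^++O(\nu^k)I,$$
where $P^+=I-u^+(u^+)'$. The function $\Phi(M)=\operatorname{tr}[M-I]_+$ is nonnegative, monotone and Lipschitz. Thus
$$\Phi(B_{k+1})\le\Phi(B_k)-\pi_k+O(\nu^k),\qquad \Phi(\bar B_{k+1})\le\Phi(\bar B_k)-\bar\pi_k+O(\nu^k).$$
Summing proves the claim.

(iii) The inequality follows from $|q_{k+1}|\le c_2$ unless $1/2<b_k<1/(1-c_2)$. In that range the trial displacement $\hat\delta$ has length $O(\nu^k)$, and the Hessian along it is $I+O(\nu^k)$. Its length error is therefore $\hat q=1/b_k-1+O(\nu^k)$, and it changes $f$ by $\frac12(1-\hat q+O(\nu^k))\,\hat\delta'g^+$.

If the trial is accepted, $q_{k+1}=\hat q$. If it is rejected, either $|\hat q|>c_2$ or $\hat q>1-2c_1-O(\nu^k)$. In every case $|q_{k+1}|\le|\hat q|+O(\nu^k)$. Both assertions follow.

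(iv) The inverse updates are $\bar B^{-1}=uu'+PHP$ and $H^+=\bar B^{-1}+(\tau/\rho)\eta\eta'$. Let $\Lambda=\|PHP\|$. If $z\perp u^+$, then $\eta'z=\rho q\,u'z$ by (7). Hence
$$z'H^+z\le\Lambda\big(|z|^2-(u'z)^2\big)+(1+\tau\rho q^2)(u'z)^2\le\max\{\Lambda,1+\tau\}|z|^2 .$$
By (i), $\Lambda_{k+1}\le(1+O(\nu^k))\max\{\Lambda_k,1+\tau_k\}$. So the $\bar B_k^{-1}$ are bounded, and (9) bounds the $H_k$. $\square$

### B. Proof of Proposition 3

(i) First, $Z=\det\bar B\cdot w'\bar B^{-1}w/|w|^2\le\det\bar B/\lambda_{\min}(\bar B)\le1$. Put
$$h=\frac{w'H^+w}{|w|^2}=\frac{1+a}\rho,\qquad\text{so that}\qquad Z_k=h_k\det B_{k+1}. \tag{16}$$

By (6), the Gram determinant of $u$ and $u+w$ in the inner product defined by $H$ is $r/\beta$. Their Euclidean Gram determinant is $|w|^2$. So $Z/\det B$ is the determinant of the compression of $H$ to the plane of the gradient and the search direction.

At step $k+1$ that plane contains $z=(H^+-I)w=-(H^+-I)g^+$, which is nonzero because $w_{k+1}\ne0$. Both eigenvalues of the compression are at least $1$, so
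$$\frac{Z_{k+1}}{\det B_{k+1}}\ge\frac{z'H^+z}{z'z}\ge\frac{|H^+w|^2}{w'H^+w}=\frac{|\eta|^2}{\rho r}.$$
For the middle inequality, expand $w$ in eigenvectors of $H^+$. The two quotients are means of the eigenvalues $x\ge1$, with the squared coefficients of $w$ weighted by $(x-1)^2$ and by $x$ respectively. The ratio $(x-1)^2/x$ is increasing, so Chebyshev's sum inequality applies. Together with Cauchy–Schwarz, this gives
$$\kappa_k:=\frac{Z_{k+1}}{Z_k}\ge\frac{|\eta|^2|w|^2}{r^2}\ge1. \tag{17}$$
Only steps $k$ and $k+1$ were used.

(ii) We have $1+j=(1+a)(1+|w|^2)=(Z/\det B)\,|g|^2/(g'Hg)$. Applying this at step $k+1$ and using (16) gives
$$\tilde\jmath_k:=\frac{1+j_{k+1}}{\kappa_k}-1=\frac{q^2(h-1)}{q^2+h|w|^2}. \tag{18}$$
Since $z\perp u$, the parallelogram spanned by $g^+$ and $H^+g^+=g^+-z$ has area at least $|q||z|\ge|q|(h-1)|w|$. This area divided by $(g^+)'H^+g^+=q^2+h|w|^2$ is $|w_{k+1}|$. So $|q_k||w_{k+1}|\ge|w_k|\tilde\jmath_k$, and whenever $\tilde\jmath_k>0$,
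$$J_{k+1}\le J_k\cdot\frac{|q_{k+1}|}{j_k}\cdot\frac{j_{k+1}}{\tilde\jmath_k}. \tag{19}$$
With $t=|\eta|^2/\Delta$, equations (8) and (17) give
$$1-b=t\Big[1-\frac r{|\eta|^2}\big(1-(1-\mu)r\big)\Big],\qquad \frac1{\kappa(1+a)}\le\frac r{|\eta|^2}\le\frac1{1+a}. \tag{20}$$

We need one scalar fact. *Let $a,r\ge0$, $j=a+r>0$, $0\le t<1$ and $\mu\in\mathcal M$. If*
$$1-b=t\,\frac{a+(1-\mu)r}{1+a},\qquad |Q|\le c_2,\qquad |Q|\,b\le|1-b|, \tag{21}$$
*then $|Q|<j$.*

This is clear if $j>c_2$. Otherwise $\mu\in\mathcal M$ gives $-1\le1-\mu\le1/(1+j)$, so
$$-j\le\frac{a+(1-\mu)r}{1+a}\le\frac{a+r/(1+j)}{1+a}=\frac j{1+j}.$$
Since $t<1$, we get $-j<1-b<j/(1+j)$. Hence $b>0$ and $|1-b|/b<j$, which proves the fact.

Now let $\kappa_k=1$. Then $\tilde\jmath_k=j_{k+1}>0$, so $q_k\ne0$, $J_k>0$ and $t_k<1$. By (11) and (20), condition (21) holds with $Q=q_{k+1}$. Then (19) gives $J_{k+1}<J_k$.

(iii) Suppose $\inf j_k>0$. By Proposition 1(iv), $a$ and $r$ are bounded and $|\eta|\le C|w|$. Since $\kappa_k\to1$, we have $\tilde\jmath_k/j_{k+1}\to1$. By (18), $q_k^2/|w_k|^2\ge\tilde\jmath_k$. So for large $k$, $J_k$ stays away from $0$ and $t_k$ stays away from $1$.

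By (20), every limit point of $(a_k,r_k,t_k,\mu_k,b_k,q_{k+1})$ satisfies the hypotheses of the scalar fact. Hence $\limsup|q_{k+1}|/j_k<1$. Now (19) forces $J_k\to0$, a contradiction. $\square$

### C. Proof of Proposition 2

Take $0<B_0<I$ and a nonzero $x_0$ that is not an eigenvector of $B_0$. When a trial is rejected, take the step with $q=c_2$. Put $m=|w|/|q|$, and choose $\lambda_k$ so that $\rho_k=1/2$ if $m_k\le1$ and $\rho_k=1$ otherwise.

In two variables $Z=1$, $\eta=(1+a)w$, and the area estimate in Appendix B is an equality. With $h=(1+a)/\rho$, this gives
$$j_{k+1}=\frac{h-1}{1+hm^2},\qquad |w_{k+1}|=m\,j_{k+1},\qquad \frac1b-1=\frac{a(1+a)m^2}{\rho^2+(1+a)m^2}. \tag{22}$$
Whenever $w\ne0$ we have $a>0$, because $\bar B\le I-\beta ww'$. By induction $|w_k|$, $a_k$ and $q_k$ are all positive, so the run does not terminate.

Suppose $R_k\to0$. Then $w_k\to0$ and $q_k\to0$, so trials are eventually accepted. For large $k$ with $m_k>1$, (22) gives $m_{k+1}=1/((1+a_k)m_k)<1$. Thus $m_k\le1$ infinitely often.

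Along those indices $h=2(1+a)>2$, and (22) gives
$$j_{k+1}\ge\frac13,\qquad |w_{k+1}|\ge\frac{hm}{2(1+hm)},\qquad q_{k+1}\le(hm)^2 .$$
It follows that $hm\to0$, $m_{k+1}\to\infty$ and $\liminf a_{k+1}\ge1/3$. Then (22) gives $q_{k+2}\ge a_{k+1}/2$ for large such $k$, contradicting $q_k\to0$. $\square$

### D. Proof of Proposition 4

*Choice of indices.* The $\xi_k$ are bounded below, because $R_k\le1$ and $\beta_k\le C$. Choose $L>\liminf k^{-1}\sum_{i<k}\xi_i$ and put $U_k=\sum_{i<k}(\xi_i-L)$. Then $\inf U_k=-\infty$.

For each $N$ there is $k_N\ge N$ with $U_{k_N+m}\le U_{k_N}$ for $1\le m\le N$. Otherwise $U$ would increase along a sequence of indices with gaps at most $N$, and so would be bounded below.

For fixed $i$, it follows that $\xi_{k_N+i}$ is bounded as $N\to\infty$. Thus $R$ and $\beta$ stay away from zero at these steps.

*Compactness.* At these steps $|w|\le\|B\|/\beta$ is bounded. Also, $\beta^+$ stays away from zero by Proposition 1(i). Equation (8) gives $\beta^+|\eta|^2\le1+|w||\eta|$, so $\eta$ is bounded.

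Pass to a diagonal subsequence on which $B,u,w,\eta,\rho,q,\mu$ converge for every $i$, and index the limits by $i$. They have $\beta_i>0$ and $R_i>0$. Since $\bar B_i\eta_i=w_i$, also $\Delta_i>0$. So (7), the last expression for $b$ in (8), and the inequalities for $q$ in (11) pass to the limit. Furthermore,
$$0\le B_{i+1}\le\bar B_i,\qquad B_{i+1}u_i=u_i,\qquad B_i\big((r_i+\beta_i^{-1})u_i-\eta_i\big)=u_i .$$
The matrix $B_i$ may be singular, but the last identity shows that $u_i\perp\ker B_i$.

*Nondegeneracy.* Suppose $w_i=0$. Then $\bar B_i\eta_i=0$, so $B_{i+1}\eta_i=0$ and hence $\eta_i\perp u_{i+1}$. By (7), $\eta_i=0$ and $u_{i+1}=\pm u_i$. This gives $w_{i+1}=0$ and $b_i=1$, so $q_{i+1}=0$. But then $R_{i+1}=0$, which is impossible.

Thus $w_i\ne0$ and $r_i=\eta_i'\bar B_i\eta_i>0$. Consequently $\tau=(1-\rho)/r$ converges, and (5) passes to the limit.

*Restriction to a subspace.* Let $V_i$ be the span of the eigenvectors of $B_i$ with eigenvalues in $(0,1]$. Since $\pi_k\to0$ and $u_i\perp\ker B_i$, we have $u_i\in V_i$, and hence $w_i\in V_i$.

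The update (5) therefore changes $B_i$ only on $V_i$. There the result is positive definite, because $\rho_i\ge\epsilon$, and it is at most $I$, by (9). So $V_{i+1}=V_i$, and $\eta_i\in V_i$ by (7).

Restricted to $V_0$, the limits form a model run starting at $-(u_0+w_0)$. It is slow because $\sum_{i<m}\xi_i\le Lm$ for every $m$. $\square$

### E. Proof of Proposition 5

Here $B_k$, $H_k$ and $\tau_k$ are bounded. Since $r\le C|\eta|^2$ and $\Delta\ge\max\{|\eta|^2,\rho^2q^2\}$,
$$\ell\le C\min\{q^2,r\}. \tag{23}$$

*Proof of (12).* By (6), $D_{k+1}-D_k=\log(\beta_k^+/\rho_k)+O(\nu^k)$. By (7) and (8),
$$\beta^+/\rho=(u^+)'\bar Bu^++\ell=1-p+2\bar\pi+\ell .$$
Now use $\log(1+x)\le x$ and Proposition 1(ii).

*Proof of (13).* If $\eta=0$, then $v=0$. Otherwise let $z=\eta/|\eta|$ and $t=|\eta|^2/\Delta$, so that $v=t(w'z)^2$. By (6), $\eta=((u'Hu)I-H)u$. Since $H$ is bounded and commutes with $B$, we have $\eta'[B-I]_+\eta\le C\pi$. Therefore
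$$z'\bar Bz+\beta(w'z)^2=z'Bz\le1+C\pi/|\eta|^2 .$$
Also, $t\,z'(I-\bar B)z=(u^+)'(I-\bar B)u^+\le p$. So $\beta v\le p+C\pi/|\eta|^2$. Multiplying by $v\le|w|^2\le C|\eta|^2$ gives $\beta v^2\le pv+C\pi$, and hence $v^2\le C(p^2+\pi)$.

Next, $b=(u^+)'\bar Bu^+-(1-\mu)v$ and $|1-\mu|\le1$, so $|1-b|\le p+v$. Proposition 1(iii) gives $|q_{k+1}|\le2|1-b_k|+O(\nu^k)$. With (23), this proves (13).

*Proof of (14).* Suppose (14) fails along indices $k_N\to\infty$ with $\ell_{k_N}>\theta$. Pass to a diagonal limit as in Appendix D. The limit matrices are now positive definite, and $w_0\ne0$ by (23).

As long as $w_i\ne0$, the limit follows (5)–(8). By the last part of Appendix D, it evolves within a fixed subspace on which (11) holds. Restricting to that subspace does not change differences of the $D_i$. There are two cases.

If every $w_i\ne0$, the limit is a model run with bounded parameters. Proposition 3(i) gives
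$$\det\bar B_m=\frac{Z_m}{1+a_m}\ge\frac{\det\bar B_0}{1+j_m},\qquad r_m\le j_m .$$
By Proposition 3(iii), $j_m$ can be made arbitrarily small.

Otherwise, let $m\ge1$ be the first index with $w_m=0$. Then $r_m=0$, and $q_{m-1}u_{m-1}-w_{m-1}$ is an eigenvector of $B_m$ with eigenvalue $\beta_m$. Since $B_m$ fixes $u_{m-1}$, it follows that $B_mw_{m-1}=\beta_mw_{m-1}$. Thus $h_{m-1}=1/\beta_m$. By (16) and (17),
$$\det\bar B_m=Z_{m-1}\ge Z_0\ge\det\bar B_0 .$$

In either case some $m\ge1$ has $D_m-D_0<\theta$ and $Cr_m<\theta$, with $C$ from (23). So (14) holds at $k_N$ for large $N$, a contradiction. $\square$
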